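# How Large Must a Subtask Be? Leaf Dimension and the Expressivity of RMPflow

Claude

*Autonomous unpublished manuscript*

**Abstract.** RMPflow assembles a motion policy from geometric dynamical systems on the leaves of a tree of task spaces. We ask what is lost when the leaves have low dimension. We consider smooth, strictly damped, nondegenerate trees with symmetric positive semidefinite leaf inertias, and allow arbitrary task maps and any finite number of leaves. If the energy has a positive definite Hessian in the velocity, then on every compact set of states the policy is reproduced exactly by one-dimensional leaves and one damper on the configuration space. It is also approximated uniformly there by leaves of dimension at most two. The same holds for forced geometric fabrics, away from zero velocity. Without convexity there is no such bound. For $d\ge2$ degrees of freedom and every $1\le k\le d$, some policy built from metrics of dimension at most $k$ cannot be approximated with velocity-dependent metrics of dimension below $k$, nor by any forced geometric fabric.

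## 1 Introduction

This paper studies which motion policies can be assembled from small subtasks. RMPflow [1] places Riemannian Motion Policies (RMPs) on the leaves of a tree and pulls them back to the configuration space. When the leaves are Geometric Dynamical Systems (GDSs), their energies add up to a Lyapunov function. The appeal of the method is that each leaf is simple. In particular, the velocity-dependent metrics that [1] uses for obstacles and joint limits are all built from one-dimensional pieces.

Is this a restriction? For metrics that depend only on position it is not, since Nash's embedding theorem [2] writes every Riemannian metric as a sum of pullbacks from the line. Velocity dependence changes the problem. A leaf sees only a projection of the velocity, and its energy cannot decrease with speed, so leaves cannot cancel one another. On the other hand, a policy does not determine its energy. An energy that cannot be split might be traded for another that can.

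We show that what matters is the shape of the energy's sublevel sets in velocity space. If each of them is strictly supported at every boundary point by an affine subspace of codimension $k$, then metrics of dimension $k$ suffice on compact sets of states. Conversely, every star-shaped body that fails the non-strict version of this condition gives a policy that such metrics cannot even approximate.

The case $k=1$ also compares RMPflow with geometric fabrics [3], which were proposed as its successor. On compact sets away from rest, scalar leaves and one damper reproduce every strictly damped forced fabric. They also generate policies that no such fabric approximates.

## 2 Motion Policies and RMP-trees

The configuration space is $\mathcal C=\mathbb R^d$ with $d\ge2$. A motion policy is an equation $\ddot q=\pi(q,v)$, where $v=\dot q$.

*Notation.* All maps are $C^\infty$ unless stated otherwise, and the relations $\succeq0$ and $\succ0$ include symmetry. A *flat* is an affine subspace. For a function $F(q,v)$ we write
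$$ZF=v^\top\nabla_vF,\qquad \dot F=\partial_qF\,v+\partial_vF\,\pi .$$

### 2.1 Leaves and Trees

A *leaf* of dimension $m$ consists of a task map $\psi:\mathbb R^d\to\mathbb R^m$ and a GDS on $\mathbb R^m$,
$$M\ddot x+\xi=-\nabla\Phi-B\dot x,$$
where
$$M=\tfrac12\big(G+\partial_{\dot x}(G\dot x)\big),\qquad \xi=\partial_x(G\dot x)\,\dot x-\tfrac12\nabla_x(\dot x^\top G\dot x).\tag{1}$$
Here $G(x,\dot x)\succeq0$ is the metric, $B(x,\dot x)\succeq0$ is the damping, and the potential $\Phi(x)$ is bounded below. The inertia $M$ is the matrix $G+\Xi_G$ of [1]. We require $M\succeq0$, as the definition of an RMP does. A leaf with $G=0$ and $\Phi=0$ is a *damper*.

Pullbacks compose, so a tree is described by its finitely many leaves. With $J_i=\partial\psi_i$, its policy solves
$$M\ddot q+\eta+\nabla\Phi+Bv=0,\qquad \eta=\sum_iJ_i^\top(\xi_i+M_i\dot J_iv).\tag{2}$$
Now $\Phi=\sum_i\Phi_i\circ\psi_i$ and $M=\sum_iJ_i^\top M_iJ_i$, and $G$ and $B$ are formed like $M$. By a *tree* we always mean one with $G,M,B\succ0$ at the root, as in the stability analysis of [1].

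The kinetic energy is $K=\frac12v^\top Gv$, and the *energy* is $V=K+\Phi$. We use three consequences of (1) and (2):
$$\nabla_vV=Mv,\qquad \eta=O(|v|^2),\qquad \partial_qV\,v+\partial_vV\,a=v^\top(Ma+\eta+\nabla\Phi)\quad(a\in\mathbb R^d).\tag{3}$$
In particular $\dot V=-v^\top Bv$ [1, Proposition 1].

### 2.2 Geometric Fabrics

A Finsler energy $\mathcal L(q,v)$ is positively homogeneous of degree two in $v$, with $\nabla_v^2\mathcal L\succ0$ for $v\ne0$. A *forced geometric fabric* adds a workless bending force, a potential $\Phi$ and a damping $B\succ0$ to the Euler–Lagrange equation of $\mathcal L$. This is [3, Eq. (4)] without constraints. We require smoothness only for $v\ne0$. The energy $V=\mathcal L+\Phi$ again satisfies $\dot V=-v^\top Bv$ [3, Lemma IV.1].

## 3 Theoretical Analysis of Leaf Dimension

We prove three kinds of results.

1. **Decomposition:** energies supported by flats of codimension $k$ need only metrics of dimension $k$ on compact sets.
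2. **Obstruction:** every shape without supporting flats of codimension $k$ gives a policy that needs a larger metric.
3. **Hierarchy:** each additional dimension, up to $d$, gives new policies (Section 4).

*Setup.* The number of leaves and the choice of task maps are unrestricted. The proofs for this section are in the appendices.

### 3.1 Decomposition

**Definition 1.** Let $1\le k\le d$. An energy $V$ is *$k$-supported* if, for every $q$ and every $u\ne0$, there is a flat of codimension $k$ through $u$ on which $V(q,\cdot)$ has $u$ as its unique minimizer, with positive definite Hessian along the flat at $u$.

Every energy is $d$-supported. If $\nabla_v^2V\succ0$ for $v\neq0$, then $V$ is $1$-supported, by the tangent hyperplanes of its level sets.

**Theorem 1.** *Let $\pi$ be the policy of a tree whose energy $V$ is $k$-supported. For every compact set of states there is a tree whose policy equals $\pi$ on that set and whose leaves, apart from one damper on $\mathcal C$, have dimension at most $k$. Its potential has the same critical points as the original potential.*

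*If $k=1$ and $\partial_v^3V(q,0)\equiv0$, then every scalar metric $g$ can be chosen to satisfy*
$$\dot x\,\partial_{\dot x}g\ge0.\tag{4}$$

Condition (4) is the design rule of [1, Theorem 2]. The damper has no inertia, but it does see the whole state. It can be removed at the price of an arbitrarily small error.

**Theorem 2.** *Let $\pi$ be as in Theorem 1. On every compact set of states, $\pi$ is a uniform limit of policies of trees whose dampers have dimension at most two and whose other leaves have dimension at most $k$.*

**Corollary 1.** *Let $\pi$ be the policy of a forced geometric fabric. On compact subsets of $\{v\ne0\}$, the conclusions of Theorems 1 and 2 hold with $k=1$ and with (4).*

The proofs do not split $V$. They construct a new Lyapunov function for the same policy, as a sum of high powers of functions that touch an exponential of $V$ from below. Finsler leaves would not serve for splitting $V$ itself: the even part of a sum of scalar Finsler energies is always quadratic in $v$.

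### 3.2 Obstruction

Let $\nu:\mathbb R^d\to[0,\infty)$ be continuous, positively homogeneous of degree one, and positive away from $0$. It need not be convex. Put $\Omega=\{\nu<1\}$.

**Definition 2.** Let $0\le k<d$. The body $\Omega$ is *$k$-blocked* if it has a boundary point $u$ such that every flat of codimension $k$ through $u$ meets $\Omega$.

**Theorem 3.** *Let $\Omega$ be $k$-blocked and let $p$ be sufficiently large. Let $G(v)\succ0$ be a metric on $\mathcal C$ with inertia $M\succ0$, whose kinetic energy $K$ tends to infinity with $|v|$ and satisfies $|K-\nu^p|\le\frac12$ on $\{\nu\le2\}$.*

*Then there are a damping $B\succ0$, a compact set $\mathcal K\subset\{v\ne0\}$ and $\varepsilon>0$ such that the policy $\pi$ of the GDS $(G,B,|q|^2)$ satisfies $\max_{\mathcal K}|\pi-\tilde\pi|\ge\varepsilon$ whenever $\tilde\pi$ is the policy of either*

- *a tree in which every leaf with a velocity-dependent metric has dimension at most $k$, or*
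- *a forced geometric fabric.*

Such metrics $G$ exist: smooth $\nu$, flatten $\nu^p$ near $0$, add a small multiple of $|v|^2$, and apply Lemma 2 below. The competing trees may have dampers, potentials and velocity-independent metrics of any dimension.

For the level sets of $\nu$, Definition 2 negates the non-strict version of Definition 1. The shapes covered by neither are those where supporting flats exist everywhere, but at some point all of them touch degenerately or more than once.

### 3.3 Related Approaches

Later frameworks change the rule for combining leaves, through learned weights [4] or through priorities separate from the metric [5]. Van Wyk et al. [3] prove that fabrics can follow any geometry of paths, and argue that GDSs are better expressed as Finsler systems. Our comparison concerns the resulting damped policies, not ease of design. It does not cover the arbitrary forcing terms of [6]. We know of no earlier result on the leaf dimension that a policy requires.

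Our proofs borrow several ideas.

- Sums of high powers of linear forms are universal Lyapunov functions for switched linear systems [7, 8, 9]. Theorem 1 uses the same passage from a maximum to a sum. Here, however, each term must be the energy of a task map, and the force balance at rest must hold exactly.
- Nearly marginal systems are used in [9] to exclude classes of Lyapunov functions of bounded complexity. Theorem 3 uses a nearly conservative system, with no bound on the number of terms. Its robustness step follows Sussmann [10].
- Lemma 1 is a version of the constructions that turn a strict Lyapunov function into a gradient structure [11, 12].
- A body is $k$-blocked exactly when it is not weakly $(d-k)$-convex in the sense of Zelinskii; see [13].

## 4 Examples

Polynomial energies already separate all leaf dimensions.

**Corollary 2.** *For each $1\le k\le d$ there is a tree whose leaves, apart from one damper, have dimension at most $k$, and whose policy has the following property. On some compact set it is not a uniform limit of policies of trees with velocity-dependent metrics only in dimensions below $k$, nor of forced geometric fabrics. For $k\ge2$ no exceptional damper is needed. For $k=1$ the metrics satisfy (4).*

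*Proof.* Write $v=(v_1,v',v'')\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R^{d-k}$, and put
$$Q(v)=v_1^4-v_1^2|v'|^2+|v'|^4+|v''|^4,\qquad \nu=Q^{1/4},\qquad K=Q^n+\delta|v|^2 .$$

A flat of codimension $k-1$ through $e_1$ contains a line $e_1+tw$ with $w''=0$. If $w_1\ne0$, then $Q$ drops below $1$ along this line to first order. If $w_1=0$, then $Q=1-t^2|w'|^2+t^4|w'|^4<1$ for small $t\neq0$. So $\Omega$ is $(k-1)$-blocked. For large $n$ and small $\delta>0$, Lemma 2 and Theorem 3 give a policy with energy $K+|q|^2$ that is at distance at least $\varepsilon$ from both classes on a compact set $\mathcal K$.

Given $u\ne0$, choose a line $\ell\subset\mathbb R^k$ through $0$ and $(u_1,u')$. On $\ell\times\mathbb R^{d-k}$, the function $Q$ has the form $\alpha t^4+|v''|^4$ with $\alpha>0$. Hence $K$ has positive definite Hessian on this subspace. Within the subspace, the tangent hyperplane at $u$ to the level set of $K$ has dimension $d-k$. So the energy is $k$-supported.

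Now apply Theorem 1 on $\mathcal K$, or Theorem 2 with error $\varepsilon/2$ if $k\ge2$. Since $K$ is even, (4) is available for $k=1$. ∎

## 5 Conclusion

For energies with a positive definite velocity Hessian, scalar metrics and planar dampers approximate every policy on compact sets. For general energies, every dimension up to $d$ is needed. The decomposition uses artificial task maps and gives no useful bound on the number of leaves. We also do not know whether the planar dampers in Theorem 2 can be made scalar.

## References

1. C.-A. Cheng, M. Mukadam, J. Issac, S. Birchfield, D. Fox, B. Boots, N. Ratliff. RMPflow: A computational graph for automatic motion policy generation. arXiv:1811.07049.
2. J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63 (1956).
3. K. Van Wyk et al. Geometric fabrics: Generalizing classical mechanics to capture the physics of behavior. arXiv:2109.10443.
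4. M. Mukadam et al. Riemannian motion policy fusion through learnable Lyapunov function reshaping. arXiv:1910.02646.
5. A. Bylard, R. Bonalli, M. Pavone. Composable geometric motion policies using multi-task pullback bundle dynamical systems. arXiv:2101.01297.
6. N. Ratliff, K. Van Wyk. Fabrics: A foundationally stable medium for encoding prior experience. arXiv:2309.07368.
7. A. P. Molchanov, Ye. S. Pyatnitskiy. Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. *Systems Control Lett.* 13 (1989).
8. F. Blanchini, S. Miani. A new class of universal Lyapunov functions for the control of uncertain linear systems. *IEEE Trans. Automat. Control* 44 (1999).
9. P. Mason, Y. Chitour, M. Sigalotti. On universal classes of Lyapunov functions for linear switched systems. arXiv:2208.09179.
10. H. J. Sussmann. Some properties of vector field systems that are not altered by small perturbations. *J. Differential Equations* 20 (1976).
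11. T. Bárta, R. Chill, E. Fašangová. Every ordinary differential equation with a strict Lyapunov function is a gradient system. *Monatsh. Math.* 166 (2012).
12. M. Brooks, J. Maas. Characterisation of gradient flows for a given functional. *Calc. Var. Partial Differential Equations* 63 (2024).
13. T. Osipchuk. Topological properties of closed weakly $m$-convex sets. arXiv:2111.01574.
14. A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12 (1974).

# Appendices

## A Designing Leaves

### A.1 Damping and Metrics

**Lemma 1.** *Let $D(q,v)$ be a smooth force on an open set of states, with $v^\top D>0$ for $v\ne0$. At states of this set with $v=0$, suppose that $D=0$ and $\partial_vD\succ0$. Then $D=Bv$ for a smooth $B\succ0$.*

*Proof.* By a partition of unity it suffices to work locally. Where $v\ne0$, take
$$B=\frac{DD^\top}{v^\top D}+|v|^2I-vv^\top .$$
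Near $v=0$, write $D_i=(\partial_vD(q,0)v)_i+\sum_{j,l}T_{ijl}(q,v)v_jv_l$, with $T$ smooth and symmetric in $j,l$. Take
$$B_{ij}=\partial_{v_j}D_i(q,0)+\sum_l(T_{ijl}+T_{jil}-T_{lij})v_l .$$
This matrix is symmetric, satisfies $Bv=D$, and is positive definite for small $v$. ∎

**Lemma 2.** *Let $\kappa:\mathbb R^m\to\mathbb R$ satisfy $\kappa(0)=0$, $\nabla^2\kappa(0)\succ0$, and $Z\kappa>0$ away from $0$. Then $\kappa$ is the kinetic energy of a metric $G(v)\succ0$ with inertia $M\succ0$.*

*Proof.* The function $U(v)=2\int_0^1\kappa(tv)\,dt/t$ is smooth, with $ZU=2\kappa$ and $\nabla^2U(0)=\nabla^2\kappa(0)$. Lemma 1 gives $G(v)\succ0$ with $Gv=\nabla U$, and its kinetic energy is $\kappa$.

By (1), $M=\frac12(G+\nabla^2U)$ is symmetric. Moreover $M(0)\succ0$ and $v^\top Mv=Z\kappa$. Adding $\Lambda(v)(|v|^2I-vv^\top)$ to $G$ leaves $Gv$ unchanged and adds half as much to $M$. A sufficiently large smooth $\Lambda\ge0$ therefore makes $M\succ0$. ∎

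### A.2 Dependence on the Configuration

Fix $R>0$. From here through Appendix B.2, let
$$\mathcal K=\{|q|\le R,\ |v|\le R\},\qquad \mathcal K^+=\{|q|\le R+1,\ |v|\le R+1\}.$$
Let $\mathcal E_k$ be the closure in $C^3(\mathcal K)$ of the finite sums of kinetic energies of leaves of dimension at most $k$. It is a closed convex cone, so it contains integrals of continuous compact families of its elements.

A *profile* is a smooth function $\kappa$ with $\kappa(0)=0$ and $Z\kappa\ge0$. Adding a small positive definite quadratic form makes Lemma 2 applicable. Hence $\kappa(\partial\psi(q)v)\in\mathcal E_k$ for every profile on $\mathbb R^k$ and every $\psi:\mathbb R^d\to\mathbb R^k$.

A leaf cannot see all of $q$. The next lemma recovers this dependence from many localized leaves.

**Lemma 3.** *Let $A(q)$ be an invertible $d\times d$ matrix. All data are smooth for $|q|<R+1$.*

*(a) If $S:\mathbb R^d\to\mathbb R^k$ has compact support and each $\kappa(q,\cdot)$ is a profile, then*
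$$\int\kappa\big(q,\partial S(\theta)A(q)v\big)\,d\theta\in\mathcal E_k .$$

*(b) If $\kappa$ is a profile on $\mathbb R$, $b\in\mathbb R^d$ and $\alpha(q)\ge0$, then $\alpha(q)\kappa(b^\top A(q)v)\in\mathcal E_1$.*

*Proof.* (a) Put $\psi_y(q)=\rho S(A(y)(q-y)/\rho)$. Then
$$\rho^{-d}\int_{|y|\le R+1/2}|\det A(y)|\,\kappa\big(y,\partial\psi_y(q)v\big)\,dy\in\mathcal E_k .$$
Substitute $y=q-\rho\theta$. The integrand vanishes unless $\theta$ lies in a fixed bounded set. As $\rho\to0$, the expression therefore converges in $C^3(\mathcal K)$ to
$$|\det A(q)|\int\kappa\big(q,\partial S(A(q)\theta)A(q)v\big)\,d\theta .$$
A change of variables gives the claim.

(b) The case $b=0$ is trivial. Otherwise we may take $b=e_1$, after changing $A$. Put $z=(A(q)v)_1$. Apply (a) to $L^{1-d}\alpha(q)\kappa$ with $S(\theta)=s(\theta_1)\chi(\theta'/L)$, where $s$ and $\chi$ have compact support. Letting $L\to\infty$ gives
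$$\alpha(q)\iint\kappa\big(s'(t)\chi(\theta')z\big)\,dt\,d\theta'\in\mathcal E_1 .$$
By mollification, let $\chi$ tend to the indicator of the unit cube and $s'$ to $\mathbf 1_{[0,1]}-\beta\mathbf 1_{[1,1+1/\beta]}$. The limit is $\alpha(q)\big(\kappa(z)+\beta^{-1}\kappa(-\beta z)\big)$. Since $\kappa(0)=\kappa'(0)=0$, the second term tends to $0$ in $C^3(\mathcal K)$ as $\beta\to0$. ∎

## B Proofs of the Analysis

### B.1 Proof of Theorem 1

Choose $R$ so that the given compact set lies in the interior of $\mathcal K$. We use two lemmas, proved at the end of this subsection. The first handles states near rest.

**Lemma 4.** *There are $N>0$ and a smooth $F_0>0$ such that, with $E=e^{NV}$:*

1. *$F_0-E=O(|v|^4)$;*
2. *$F_0<E$ on $\mathcal K\cap\{v\ne0\}$;*
3. *$F_0^n-e^{nN\Phi}\in\mathcal E_1$ for every integer $n\ge1$.*

The second handles moving states.

**Lemma 5.** *Let $E$ be continuous and positive on $\mathcal K^+$, smooth with $ZE>0$ for $v\ne0$, and $k$-supported. Let $O$ be a neighborhood of a state $z_0=(q_0,u)\in\mathcal K$ with $u\ne0$.*

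*There are a compact set $\mathcal P$ of $k\times d$ matrices and a smooth family of profiles $f(P,q,\cdot)$, all vanishing on one neighborhood of $0$, such that the functions $F_P(q,v)=f(P,q,Pv)$, $P\in\mathcal P$, have these properties:*

1. *$F_P\le E$ on $\mathcal K^+$, with equality only at points of $O$;*
2. *at every state near $z_0$, equality holds for some $P\in\mathcal P$.*

Fix $\varepsilon>0$, which matters only for Theorem 2. For a function $F$ and a constant $\gamma\ge0$, define three *margins*:
$$-\dot F,\qquad \varepsilon ZF\pm|v|\,(\dot F+\gamma ZF).$$
The pair $(F,\gamma)$ is *good* at a state if all three are positive there. This implies $ZF>0$. The margins are linear in the gradient of $F$.

**Step 1: a finite family whose largest members are good.** Take $E$ and $F_0$ from Lemma 4, and put $\gamma_0=0$. We have
$$-\dot F_0=NE\,v^\top Bv+O(|v|^3),\qquad ZF_0=NE\,v^\top Mv+O(|v|^4).$$
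So there are $r,c>0$ such that the margins of $(F_0,0)$ are at least $c|v|^2$ for $|v|\le r$.

Choose $\delta>0$ with $E>\delta$ on $\mathcal K^+$ and $F_0\le E-2\delta$ on $\mathcal K\cap\{|v|\ge r\}$. The compact set $\mathcal K_1=\mathcal K\cap\{F_0\le E-\delta\}$ contains no state of rest.

For $z_0\in\mathcal K_1$, put $\gamma=-\dot E(z_0)/ZE(z_0)>0$. The pair $(E,\gamma)$ is good on a neighborhood $O$ of $z_0$. Apply Lemma 5 to $E-\delta$ and $O$, and pass to a finite cover of $\mathcal K_1$. This gives a compact family of pairs $(F,\gamma)$ with $F\le E-\delta$, some member of which attains equality at each point of $\mathcal K_1$.

At a point of equality in $\mathcal K$, the gradients of $F$ and $E$ agree, so the pair is good. By compactness there is $\tau\in(0,\delta)$ such that every pair is good at all points of $\mathcal K$ where $F\ge E-\delta-\tau$. Select finitely many pairs $(F_j,\gamma_j)$, $j\ge1$, with
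$$F_j(q,v)=f_j(q,P_jv),\qquad \max_{j\ge1}F_j\ge E-\delta-\tau\quad\text{on }\mathcal K_1 .$$

Put $F^*=\max_{j\ge0}F_j$. If $F_j=F^*$ at a state and $j\ge1$, then $F_0\le F_j\le E-\delta$. The state is then in $\mathcal K_1$, so the pair is good. If $F_0=F^*$, then $|v|<r$, by the choice of $\delta$ and $\tau$. Thus at every moving state of $\mathcal K$, every pair that attains $F^*$ is good.

**Step 2: from the maximum to a sum.** Choose $r_0\in(0,r)$ such that all $F_j$ with $j\ge1$ vanish for $|v|\le2r_0$. Put $\mathcal K'=\mathcal K\cap\{|v|\ge r_0\}$.

Enlarge the family by the pairs $(f_j(q,tP_jv),\gamma_j)$ with $0\le t\le1$. No member with $t<1$ attains $F^*$. Otherwise $F_j$ would attain it too, and would have $ZF_j=0$, although it is good. By compactness there is $\tau'\in(0,\frac12\min F^*)$ such that, on $\mathcal K'$, every member with value at least $F^*-2\tau'$ has margins at least $2\tau'$.

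Let $S(\theta)=\chi(\theta)\theta$, where $\chi:\mathbb R^d\to[0,1]$ has compact support and equals $1$ on the unit ball. Taking $\chi$ to be a slowly varying function of $\log|\theta|$, we make $\partial S-\chi I=\theta\nabla\chi^\top$ uniformly as small as we wish. Then
$$F_{j,\theta}(q,v)=f_j\big(q,P_j\partial S(\theta)v\big)$$
is uniformly $C^1$-close to $f_j(q,\chi(\theta)P_jv)$. So we may assume that, on $\mathcal K'$, its margins are at least $\tau'$ wherever its value is at least $F^*-\tau'$. It vanishes for $|v|\le r_0$ and equals $F_j$ for $|\theta|<1$.

Define
$$W_0=F_0^n,\qquad W_j=\int F_{j,\theta}^{\,n}\,d\theta,\qquad W=\sum_{j\ge0}W_j .$$
The margins of $F^n$ are $nF^{n-1}$ times those of $F$. Hence on $\mathcal K'$ each margin, summed over the pairs $(W_j,\gamma_j)$, is at least
$$n\big(c_1(F^*)^{n-1}-c_2(F^*-\tau')^{n-1}\big),$$
with $c_1,c_2>0$ independent of $n$. Fix $n$ so large that this is positive on $\mathcal K'$. For $|v|\le r_0$ we have $W=F_0^n$. Therefore, for some $c>0$,
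$$-\dot W\ge c|v|^2,\qquad \varepsilon ZW\pm|v|\Big(\dot W+\sum_j\gamma_jZW_j\Big)\ge c|v|^2\qquad\text{on }\mathcal K.\tag{5}$$

**Step 3: finitely many leaves.** Put $\hat\Phi=e^{nN\Phi}$ and $\lambda=nN\hat\Phi$, so that $\nabla\hat\Phi=\lambda\nabla\Phi$. One scalar leaf, with task map $\Phi$ and potential $e^{nNx}$, supplies this potential.

By Lemmas 4 and 3(a), the functions $W_0-\hat\Phi$ and $W_j$, $j\ge1$, lie in $\mathcal E_k$. For small $\zeta>0$, approximate $(1-\zeta)(W_0-\hat\Phi)$ and each $W_j$ by a finite group of leaves, to within $\zeta^2$ in $C^3(\mathcal K)$. The total velocity Hessian of these leaves at rest falls short of $\nabla_v^2W(q,0)=\lambda G(q,0)$ by
$$H(q)=\zeta\lambda G(q,0)+O(\zeta^2)\succ0\qquad(|q|\le R).$$

Extend $H$ to a Riemannian metric on $\mathbb R^d$. Nash's theorem [2] gives finitely many smooth functions $\phi_l$ with $H=\sum_l\nabla\phi_l\nabla\phi_l^\top$. Add the scalar leaves with task maps $\phi_l$ and metric $1$ to group $0$, together with the potential leaf.

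Let $\hat W_j$ be the energy of group $j$, let $\hat W=\sum_j\hat W_j$, and mark the new root quantities with hats. We have $\hat G,\hat M\succeq H\succ0$ everywhere.

The difference $\hat W-W$ is a function of $C^3$ norm $O(\zeta)$, minus its Taylor polynomial of degree two in $v$. Its first derivatives are therefore $O(\zeta|v|^2)$. Also $Z(\hat W_j-W_j)=O(\zeta|v|^2)$. So for small $\zeta$, (5) holds for $\hat W$ and the $\hat W_j$, with a smaller $c$.

**Step 4: the damper.** The new leaves generate $\pi$ if the total damping force is
$$D=-(\hat M\pi+\hat\eta+\nabla\hat\Phi)=\lambda Bv-(\hat M-\lambda M)\pi-(\hat\eta-\lambda\eta).$$
By (3) and (5), $v^\top D=-\dot{\hat W}\ge c|v|^2$. Step 3 gives $\hat M(q,0)=\lambda M(q,0)$, so $D(q,0)=0$.

Differentiating $Mv=\nabla_vV$ twice at $v=0$ gives
$$\partial_{v_l}M_{ij}+\partial_{v_j}M_{il}=\partial_{v_i}\partial_{v_j}\partial_{v_l}V .$$
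Since $M$ is symmetric, this equation and its cyclic permutations give $\partial_{v_l}M_{ij}=\frac12\partial_{v_i}\partial_{v_j}\partial_{v_l}V$ at rest. This tensor is totally symmetric, and the same holds for $\hat M$. Hence $\partial_vD(q,0)$ is symmetric. It is positive definite because $v^\top D\ge c|v|^2$.

Lemma 1 gives $D=\hat Bv$ on the interior of $\mathcal K$. Blending $\hat B$ with $I$ outside the given compact set yields the required damper.

**Condition (4).** For a scalar profile $\kappa=\frac12g\dot x^2$, condition (4) says $Z\kappa\ge2\kappa$. Lemma 3 uses only nonnegative multiples of the given profiles, plus small quadratics. These operations preserve the inequality.

If $\partial_v^3V(q,0)\equiv0$, the proof of Lemma 4 uses only the profile $\cosh s-1$, which satisfies it. After Step 1, replace each $f_j(q,w)$ by $|w|^{a}f_j(q,w)$, with $a>0$ small. The $f_j$ vanish near $w=0$, so this is a smooth and $C^1$-small change. By compactness it preserves the conclusion of Step 1. Now $Z(f_j^n)\ge na f_j^n$, and it suffices to take $n\ge2/a$. ∎

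*Proof of Lemma 4.* Put $t=N^{-1/2}$, $A(q)=\sqrt N\,G(q,0)^{1/2}$ and $y=A(q)v$. On $\mathcal K$, with constants independent of $N$,
$$NK=\tfrac12|y|^2+t\,\Gamma(q,y)+O(t^2|y|^4),\qquad NK\ge c|y|^2,\tag{6}$$
where $\Gamma$ is a cubic form in $y$ that does not depend on $N$.

Let $\mathbb E_0$ be expectation for $Y$ uniform on $[-\sqrt3,\sqrt3]^d$. The Gram matrix of the odd monomials of degree at most three is invertible. So there is an odd polynomial $\omega(q,Y)$, smooth in $q$, with
$$\mathbb E_0[\omega\,Y]=0,\qquad \mathbb E_0[\omega\,(Y^\top y)^3]=6\Gamma(q,y).$$
For small $t$ and $|q|\le R+1$, the function $1+t\omega$ is a probability density relative to the uniform law. Write $\mathbb E_t$ for its expectation. Under it, $Y$ has mean $0$ and covariance $I$. Define
$$\Lambda_t(q,y)=\log\mathbb E_t\,e^{Y^\top y},\qquad F_0=\exp\big(N\Phi+\Lambda_t(q,A(q)v)\big).$$
The Taylor polynomial of $\Lambda_t$ of degree three is $\frac12|y|^2+t\Gamma$. This proves property 1.

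Since $\Lambda_t\le\sqrt{3d}\,|y|$, (6) gives $\Lambda_t<NK$ for $|y|\ge L$, with $L$ independent of $t$. Now let $|y|\le L$. The smooth function $\Lambda_t-\Lambda_0-t\Gamma$ vanishes at $t=0$ and has no terms of degree below four in $y$, so it is $O(t|y|^4)$.

Also $\Lambda_0=\sum_i\log(\sinh s_i/s_i)$, where $s_i=\sqrt3y_i$. We have $\log(\sinh s/s)<s^2/6$ for $s\ne0$, and the difference is asymptotic to $s^4/180$ at $0$. Thus $\Lambda_0\le\frac12|y|^2-c'|y|^4$ for some $c'>0$. Together with (6), this gives $NK-\Lambda_t\ge(c'-O(t))|y|^4$, which proves property 2 for large $N$.

Finally, let $b$ be the sum of $n$ independent copies of $Y$, and let $\kappa(s)=e^s-1-s$. Since $b$ has mean zero,
$$F_0^n-e^{nN\Phi}=e^{nN\Phi}\,\mathbb E_t\,\kappa\big(b^\top A(q)v\big).$$
This is an integral of functions covered by Lemma 3(b), which proves property 3. If $\Gamma=0$, take $\omega=0$. Then $b$ is symmetric, and $\kappa$ may be replaced by $\cosh s-1$. ∎

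*Proof of Lemma 5.* Write the supporting flat at $z_0$ as $\{P_0v=w_0\}$, with $P_0$ of rank $k$. It misses the origin, because $E(q_0,0)<E(z_0)$. So $w_0\ne0$. Define
$$m(P,q,w)=\min\{E(q,v):Pv=w,\ |v|\le R+1\},$$
with value $+\infty$ if the set is empty. Scaling $v$ toward $0$ shows that $m$ is nondecreasing along rays in $w$.

For arguments near $(P_0,q_0,w_0)$, all minimizers are near $u$, by uniqueness and compactness. By nondegeneracy and the implicit function theorem, there is exactly one constrained critical point near $u$, and it varies smoothly. So $m$ is smooth on a neighborhood $\mathcal N$ of $(P_0,q_0,w_0)$. We shrink $\mathcal N$ so that the minimizing states lie in $O$.

Put $c_0=E(z_0)$. We have $m(P_0,q_0,sw_0)\le E(q_0,su)$ for $s$ near $1$, with equality at $s=1$. So the radial derivative of $m$ there is $ZE(z_0)>0$. We can therefore choose a compact neighborhood $\mathcal P$ of $P_0$, a neighborhood $\mathcal U$ of $(q_0,w_0/|w_0|)$, radii $0<a_-<|w_0|<a_+$, and $\delta'\in(0,c_0)$ such that the box
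$$\{P\in\mathcal P,\ (q,w/|w|)\in\mathcal U,\ a_-\le|w|\le a_+\}$$
lies in $\mathcal N$, with $m<c_0-\delta'$ on its inner face and $m>c_0+\delta'$ on its outer face.

Choose a smooth nondecreasing $\sigma$ on $[0,\infty)$ with $\sigma(s)\le s$ and equality near $c_0$. Let it be zero on $[0,c_0-\delta']$ and constant on $[c_0+\delta',\infty]$. Let $0\le\chi\le1$ be a cutoff supported in $\mathcal U$ and equal to $1$ near $(q_0,w_0/|w_0|)$. Put
$$f(P,q,w)=\chi(q,w/|w|)\,\sigma\big(m(P,q,w)\big),\qquad f(P,q,0)=0 .$$
By monotonicity, $\sigma(m)$ is zero before the inner face and constant beyond the outer face. So $f$ is a smooth family of profiles that vanish for $|w|\le a_-$.

On $\mathcal K^+$ we have $F_P\le m(P,q,Pv)\le E$. Equality forces $(P,q,Pv)$ into the box and makes $v$ the minimizer. This proves property 1.

Write $\nabla_vE(z_0)=P_0^\top\mu$, where $\mu\ne0$. For $z=(q,v)$ near $z_0$, put
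$$P=P_0+\mu\big(\nabla_vE(z)-\nabla_vE(z_0)\big)^\top/|\mu|^2 .$$
Then $P^\top\mu=\nabla_vE(z)$. So $v$ is the constrained critical point for $(P,q,Pv)$, and $F_P(z)=E(z)$. This proves property 2. ∎

### B.2 Proof of Theorem 2

We first show that planar dampers can imitate any force that does no work.

**Lemma 6.** *Let $X$ be continuous on $\mathcal K$, with $v^\top X=0$ and $X(q,0)=0$. Then $X$ is a uniform limit of forces $\sum_iJ_i^\top B_iJ_iv$ of finitely many two-dimensional dampers.*

*Proof.* After multiplying by a cutoff, we may assume $X=0$ near $v=0$. Then $X=|v|^2Av$ for the continuous skew matrix $A=(Xv^\top-vX^\top)/|v|^4$. Approximate $A$ by skew polynomial matrices. This reduces the claim to a polynomial $X$ with $v^\top X=0$, homogeneous of degree $m+1\ge2$ in $v$.

For a function $\phi(q)$, write $\dot\phi=\nabla\phi^\top v$. By polarization, the powers $\dot\phi^{m+1}$ span all products $\dot\phi_0\cdots\dot\phi_m$. For any function $\alpha(q)$,
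$$2\alpha\,v_iv_j=\frac{d(\alpha q_i)}{dt}v_j+\frac{d(\alpha q_j)}{dt}v_i-\dot\alpha\,\frac{d(q_iq_j)}{dt}.$$
Hence $X$ is a finite linear combination of fields $\dot\phi^{m+1}b$ with constant $b\in\mathbb R^d$.

The linear operator $T(Y)=\nabla_v(v^\top Y)-(m+2)Y$ satisfies $T(X)=-(m+2)X$ and
$$T(\dot\phi^{m+1}b)=(m+1)\dot\phi^m\big((b^\top v)\nabla\phi-\dot\phi\,b\big).$$
So $X$ is a sum of pullbacks of planar forces $c\,\dot x_1^m(\dot x_2,-\dot x_1)$ under task maps $(\phi,b^\top q)$. After adding $\delta\dot x$ with $\delta>0$, each such force is a damping force by Lemma 1. Let $\delta\to0$. ∎

Now take the leaves of Step 3 and the force $D$ of Step 4. Give each leaf of group $j$ the damping $\gamma_jM_i$, where $M_i$ is its own inertia. The resulting force is $D_1=\sum_j\gamma_j\nabla_v\hat W_j$. For $v\ne0$, put
$$\beta=\frac{v^\top(D_1-D)}{v^\top\hat Mv}=\frac{\dot{\hat W}+\sum_j\gamma_jZ\hat W_j}{Z\hat W}.$$
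By (5), $|\beta v|\le\varepsilon$. The numerator is $O(|v|^2)$, so $\beta$ is bounded and $\beta v$ extends continuously by zero.

The force $X=D+\beta\hat Mv-D_1$ therefore satisfies the hypotheses of Lemma 6. With total damping force $D_1+X$, equation (2) gives the policy $\pi-\beta v$. Approximate $X$ by planar dampers, and add small scalar dampers on the coordinates to make the root damping positive definite. Since $\hat M^{-1}$ is bounded on $\mathcal K$, the policy error can be made at most $2\varepsilon$. ∎

### B.3 Proof of Corollary 1

The energy of a fabric is $1$-supported. Indeed, the tangent hyperplanes of its level sets miss $v=0$, and the velocity Hessian is positive definite on them.

Choose $R$ and $r_0>0$ so that the given set lies in the interior of $\mathcal K'=\{|q|\le R,\ r_0\le|v|\le R\}$. Run Steps 1 and 2 on $\mathcal K_1=\mathcal K'$, with $E=e^V$, $\delta=0$, a small $\tau>0$, and no $F_0$. Lemma 5 needs no smoothness at rest, so this gives (5) on $\mathcal K'$.

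In Step 3, replace group $0$ by scalar leaves of total energy $\zeta(\frac12|v|^2+e^\Phi)$. Inequality (5) persists for small $\zeta$, because $|v|\ge r_0$. Step 4 now needs Lemma 1 only where $v\ne0$, and (4) is obtained as before. For Theorem 2, multiply $X$ by a cutoff supported in the interior of $\mathcal K'$ and equal to $1$ on the given set, and then apply Lemma 6. ∎

### B.4 Proof of Theorem 3

Let $V=|q|^2+K(v)$. We first choose a damping for which the energy of any nearby competitor must order states almost as $V$ does.

**Lemma 7.** *Let $\mathcal K_0\subset\{v\ne0,\ V\ge1\}$ be compact. There are $B\succ0$, a compact set $\mathcal K\subset\{v\ne0\}$ and $\varepsilon>0$ with the following property.*

*Let $\tilde\pi$ be smooth for $v\ne0$ and within $\varepsilon$ of the policy of $(G,B,|q|^2)$ on $\mathcal K$. On $\{v\ne0\}$, let $W$ be smooth and nonincreasing along $\tilde\pi$, with $ZW>0$. Then there is a strictly increasing $h:(0,\infty)\to\mathbb R$ such that*
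$$h(V-\tfrac12)\le W\le h(V+\tfrac12)\quad\text{on }\mathcal K_0 .$$

*Proof.* On $\{v\ne0\}$ use the coordinates $y=(q,e)$ and $c=V>|q|^2$, where $e=v/|v|$. Write $s(y,c)$ for the speed. The function $W$ increases strictly with $c$. Put $y_*=(0,e_1)$ and $h(c)=W(y_*,c)$.

**Steering on one level.** A *steering law* is a smooth field $w(q,e)\perp e$. On $\Sigma_c=\{|q|^2<c\}\times S^{d-1}$ it defines the system
$$\dot q=s(y,c)e,\qquad \dot e=w(y).$$
Any point of $\Sigma_c$ can be steered to any other by finitely many laws. To see this, choose a regular curve in the ball with the prescribed endpoints and unit tangents, which is possible since $d\ge2$. Divide its lift into embedded arcs, and extend $\dot e$ from each arc.

These vector fields generate a Lie algebra of full rank. Their differences give all directions in $e$. The brackets of these differences with the field $(se,0)$, together with that field, give all directions in $q$.

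We use Krener's construction [14] in the following form. If a family of vector fields on an $n$-manifold generates a Lie algebra of full rank, then from every point there is a concatenation of $n$ of its flows whose endpoint has invertible derivative with respect to the durations, at some positive durations.

Given $y_a,y_b\in\Sigma_c$, start such a concatenation at $y_a$ and append a fixed one that ends at $y_b$. The endpoint map sends a small closed ball of durations diffeomorphically onto a neighborhood of $y_b$. By Brouwer's theorem, every continuous map uniformly close to it covers a fixed neighborhood $O_b$ of $y_b$. With a smaller tolerance, this remains true for all starting points in a small neighborhood $O_a$ of $y_a$. We call these data a *transfer* at level $c$.

For each $(y_0,c_0)\in\mathcal K_0$, choose $c_-\in(c_0-\frac18,c_0)$ with $y_0\in\Sigma_{c_-}$, and put $c_+=c_0+\frac14$. Choose a transfer from $y_0$ to $y_*$ at level $c_-$, and one from $y_*$ to $y_0$ at level $c_+$. Consider the states $(y,c)$ with $c_-<c<c_0+\frac18$ and with $y$ in both neighborhoods of $y_0$ supplied by these transfers. Finitely many such sets cover $\mathcal K_0$. List all the laws used in their transfers as $w_0,\dots,w_{L-1}$.

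**One policy for all transfers.** For small $\lambda>0$, choose a smooth $w(y,c)\perp e$ with
$$w(y,i\lambda)=w_{i\bmod L}(y)\qquad(i\in\mathbb Z).$$
Let $\pi_0$ be the policy on $\{v\ne0\}$ given by $\dot e=w(y,c)$ and $\dot c=0$.

We imitate each step of a transfer as follows. First lower $c$, keeping $y$ fixed, to a level $i\lambda$ that carries the required law. Then follow the policy for the required duration. We fix these levels in advance, strictly decreasing, below the level of the transfer and within $O(\lambda)$ of it.

Under $\pi_0$, the imitated endpoint maps converge uniformly to the original ones as $\lambda\to0$. Fix $\lambda$ so small that they are within half the tolerance and the total drop in $c$ is below $\frac1{16}$. Let $\mathcal K\subset\{v\ne0\}$ be a compact neighborhood of all the trajectories used.

By Gronwall's inequality there is $\varepsilon>0$ such that the imitation also works for every smooth $\tilde\pi$ within $2\varepsilon$ of $\pi_0$ on $\mathcal K$. Its endpoint maps are continuous and within tolerance. In each step $c$ drifts by less than $\lambda/2$, so every reset still lowers $c$, and the total drop is below $\frac18$.

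The function $W$ does not increase during a reset or along $\tilde\pi$. So for a transfer at level $c$, and all $y\in O_a$ and $y'\in O_b$, there is $c'>c-\frac18$ with $W(y,c)\ge W(y',c')$. On each set of the cover this gives
$$W(y,c)\ge W(y,c_-)\ge h(c_--\tfrac18)\ge h(c-\tfrac12),$$
$$W(y,c)\le W(y,c_+-\tfrac18)\le h(c_+)\le h(c+\tfrac12).$$

**The damping.** Choose $\mu>0$ with $\mu|v|\le\varepsilon$ on $\mathcal K$. For the GDS in question $\eta=0$. By (3), the force $D=-M(\pi_0-\mu v)-2q$ satisfies $v^\top D=\mu ZV>0$ for $v\ne0$. Write $D=Bv$ by Lemma 1, and blend $B$ with $I$ outside $\mathcal K$. The policy of $(G,B,|q|^2)$ then equals $\pi_0-\mu v$ on $\mathcal K$, which proves the lemma. ∎

Next we show that a competitor's energy cannot rise steeply at the blocked point without also rising elsewhere.

**Lemma 8.** *Let $0<r_1<r_2$ and $r_2\ge1$. There are $b>1$ and $C>0$, depending only on $\nu,k,r_1,r_2$, such that the energy $W$ of every competitor in Theorem 3 satisfies, for each fixed $q$,*
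$$\min_{\nu=b}W-\max_{\nu=1}W\le C\Big(\max_{\nu=r_2}W-\min_{\nu=r_1}W\Big).\tag{7}$$
*The inequality remains true if $b>1$ is decreased.*

*Proof.* Let $u$ be the point of Definition 2, and let $O=\{r_1<\nu<r_2\}$. Each flat of codimension $k$ through $u$ meets $\Omega$ and is connected and unbounded, so it meets $O$. By compactness of the Grassmannian, there is $\rho>0$ such that each such flat contains the center of a ball of radius $\rho$ inside $O$. Let $\mathbb B$ be the ball of radius $\rho$ about $u$.

For a tree, $ZW=\sum_i(J_iv)^\top M_i(J_iv)$ is a sum of nonnegative terms. The term of a leaf of dimension at most $k$ is invariant under translation by a subspace of codimension $k$. One such translation moves $\mathbb B$ into $O$. So the integral of this term over $\mathbb B$ is at most its integral over $O$.

Every other term is nonnegative and homogeneous of degree two, as is $ZW$ for a fabric. For these functions the same comparison holds up to a fixed constant, by scaling. Hence
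$$\int_{\mathbb B}ZW\,dv\le C'\int_OZW\,dv .$$

Use polar coordinates $v=r\omega$ with $\nu(\omega)=1$, in which $ZW\,dv=r^d\,\partial_rW\,dr\,d\omega$. For $b$ close to $1$, the ball $\mathbb B$ contains all points with $1\le r\le b$ and $\omega$ near $u$. Integrating in $r$ on both sides gives (7). The last claim holds because $W$ increases along rays. ∎

We can now finish the proof. Lemma 8 for the radii $\frac12$ and $1$ gives $b\in(1,2]$ and $C$. Choose $1<r_1<r_2<b$. For these radii it gives $b'\in(1,r_1]$ and $C'$. None of these constants depends on $p$. Apply Lemma 7 to
$$\mathcal K_0=\{2\le|q|^2\le b^p,\ \tfrac12\le\nu(v)\le2\}.$$

Suppose a competitor with energy $W$ is within $\varepsilon$ of $\pi$ on $\mathcal K$. Since $|K-\nu^p|\le\frac12$,
$$h(|q|^2+\nu^p-1)\le W\le h(|q|^2+\nu^p+1)\quad\text{on }\mathcal K_0 .$$
Put $\Delta(s)=h(b^p)-h(s)$. This function is decreasing, and $\Delta(4)>0$ for large $p$.

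The first instance of (7), at $|q|^2=s+1$, gives $\Delta(s+3)\le C\big(\Delta(s)-\Delta(s+3)\big)$. Thus
$$\Delta(s+3)\le\frac C{C+1}\,\Delta(s)\qquad(1\le s\le b^p-1).\tag{8}$$

For large $p$ we have $r_2^p+3\le b^p$. Put $T=(b')^p+1$. The second instance of (7), at $|q|^2=2$, gives $\Delta(4)-\Delta(T)\le C'\Delta(T)$. Iterating (8), we obtain
$$\Delta(4)\le(C'+1)\Delta(T)\le(C'+1)\Big(\frac C{C+1}\Big)^{\lfloor(T-4)/3\rfloor}\Delta(4).$$
Since $T\to\infty$ with $p$, this is impossible once $p$ exceeds a bound that depends only on $\nu$ and $k$. ∎
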